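# Maximal multiplicity and spectral dominance of complex roots for linear equations with several delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest multiplicity of a non-real root of a real quasipolynomial when both its coefficients and its delays are free. With $N$ delays and polynomials of degrees $d_0,\dots,d_N$, it equals $N+\sum_j\lfloor d_j/2\rfloor$. In the retarded case, we construct coefficients and delays for which this value is reached by a strictly dominant pair of roots. In particular, a second-order retarded equation needs $m-1$ delays to have a non-real root of multiplicity $m$, and $m-1$ well-chosen delays suffice to make such a pair strictly dominant. For retarded equations with all coefficients free, the maximal multiplicity can be assigned for all values of the delays if and only if the order is even. Maximal multiplicity alone does not imply dominance: we give explicit second-order resonators with two delays and triple imaginary roots, some dominant and some not.

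## 1. Introduction

We study scalar retarded equations of order $n$ with $N$ delays,

$$y^{(n)}(t)+\sum_{j=0}^{N}\sum_{l=0}^{n-1}a_{j,l}\,y^{(l)}(t-\tau_j)=0, \tag{1}$$

where the $a_{j,l}$ are real and $0=\tau_0<\tau_1<\dots<\tau_N$. The growth of their solutions is governed by the roots of a characteristic function (Hale and Verduyn Lunel, 1993) of the form

$$\Delta(s)=\sum_{j=0}^N P_j(s)e^{-\tau_j s}. \tag{2}$$

We allow arbitrary polynomials $P_j$ in (2). The quasipolynomial $\Delta$ is *real* if they have real coefficients, and *retarded* if $\deg P_0>\deg P_j$ for all $j\ge1$.

If $P_j$ has degree $d_j\geq 0$, the *degree* of $\Delta$ is $D=N+\sum_j d_j$. By the Pólya–Szegő bound, no root has multiplicity above $D$, and real roots can reach this value. Less is known about non-real roots. Boussaada and Niculescu (2016) describe their multiplicity through functional confluent Vandermonde matrices, which depend on the frequency and on the delays. They obtain sharper bounds, and show in particular that such roots of a delay differential equation never reach $D$.

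A count of real parameters suggests the value $D/2$, but this is not a bound, because these matrices can lose rank at special delays. An extreme example is the input shaper $(1+e^{-\pi s/\omega})^N$ of Singer and Seering (1990). The classical Wronskian argument does give a bound. The Wronskian of the $N+1$ terms of (2) is an exponential times a real polynomial of degree $\sum_j d_j$, and it vanishes to order at least $m-N$ at a root of multiplicity $m$. Hence $m\le N+\frac12\sum_j d_j$ for non-real roots. To our knowledge, the exact maximum had not been determined.

Multiple roots are useful in design when they are also the rightmost ones.

**Definition 1.** A root $s_0$ of a real quasipolynomial and its conjugate form a *dominant* pair if no root has real part larger than $\operatorname{Re}s_0$. The pair is *strictly dominant* if all other roots have smaller real part.

For retarded equations with one delay, a real root of multiplicity $D$ is strictly dominant (Mazanti et al., 2021; Boussaada et al., 2022). This is called *multiplicity-induced dominance* (MID). Fueyo et al. (2023) study it for real roots of first-order equations with two delays.

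The starting point of the present paper is the work of Mazanti, Boussaada, Niculescu and Vyhlídal (2020) on the case $n=2$, $N=1$. They show that any non-real pair can be assigned with multiplicity two, for any delay, and that this pair is strictly dominant. They deduce a robust delayed resonator with one delay, where Kuře et al. (2018) had used two. We ask how far this can be taken.

- **(Q1)** What is the largest multiplicity of a non-real root for given degrees and a given number of delays? Can a strictly dominant pair reach it?
- **(Q2)** Can this multiplicity be assigned in (1) whatever the delays are?
- **(Q3)** Does it force dominance?

Theorem 2 answers the three questions. Section 2 states and proves it, except for the counterexample to (Q3), which is one of the explicit resonators of Section 3.

## 2. Main result

Set

$$\mu(d_0,\dots,d_N)=N+\sum_{j=0}^N\Big\lfloor \frac{d_j}{2}\Big\rfloor .$$

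For the degrees $(n,n-1,\dots,n-1)$ of equation (1), this number is

$$M(n,N)=\Big\lfloor \frac n2\Big\rfloor+N\Big\lceil \frac n2\Big\rceil .$$

**Theorem 2.** *Let $n,N\ge1$ and $d_0,\dots,d_N\ge0$ be integers, let $\mu=\mu(d_0,\dots,d_N)$, and let $s_0\in\mathbb C\setminus\mathbb R$.*

(a) *If $\Delta\not\equiv0$ is a real quasipolynomial (2) with $\deg P_j\le d_j$, then the multiplicity of $s_0$ as a root of $\Delta$ is at most $\mu$, whatever the delays.*

(b) *There exist delays and real polynomials with $\deg P_j=d_j$ for which $s_0$ is a root of multiplicity $\mu$. If $d_0>d_j$ for all $j\ge1$, they can be chosen so that $s_0,\overline s_0$ is a strictly dominant pair.*

(c) *If $n$ is even, then for every choice of the delays exactly one choice of the coefficients of (1) makes $s_0$ a root of multiplicity $M(n,N)$. If $n$ is odd, there are delays for which no choice does.*

(d) *For $n=N=2$, there are delays for which the triple pair assigned in (c) is not dominant. The number of roots to its right can be arbitrarily large.*

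Assertions (a) and (b) give a sharp lower bound on the number of delays.

**Corollary 3.** *If (1) has a non-real characteristic root of multiplicity $m$, then*

$$N\ \ge\ \frac{m-\lfloor n/2\rfloor}{\lceil n/2\rceil}.$$

*Conversely, if $N\geq1$ satisfies this inequality, then for any non-real $s_0$ some equation (1) has $s_0,\overline s_0$ as a strictly dominant pair of multiplicity at least $m$.*

**Remark 4.** For $n=2$ the maximum is $N+1$, whereas $D=2N+2$ and the Wronskian bound is $\frac32N+1$. The degrees $(2,0,\dots,0)$ also give $\mu=N+1$. Thus, when the delays can be chosen, delayed positions alone reach the same multiplicity as delayed positions and velocities together. For odd $n$, the upper bound $M(n,N)$ agrees with the Wronskian bound. The point is then that it is attained, although it imposes $N-1$ more real conditions than (1) has coefficients.

Write $s_0=\sigma_0+i\theta_0$. The substitution $s\mapsto\sigma_0+|\theta_0|s$ preserves real coefficients, degrees, multiplicities and dominance, and multiplies the delays by $|\theta_0|$. We therefore take $s_0=i$ in the proof. We write $\mathbb H=\{s:\operatorname{Re}s\ge0\}$, and we give multiplicity $0$ to a point that is not a root.

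We use two published results.

- **(F1)** (Pólya and Szegő, 1998, Part Three, Problem 206.2.) A quasipolynomial (2) of degree $D$ with complex coefficients has at most $D+\tau_N(\beta-\alpha)/(2\pi)$ roots in the strip $\alpha\le\operatorname{Im}s\le\beta$, counted with multiplicity. In particular, each root has multiplicity at most $D$.
- **(F2)** (Boussaada et al., 2022, Theorem 3.6(a) in the arXiv version.) Let $P,Q$ be real polynomials with $0\le\deg Q<\deg P$. If $0$ is a root of $P(s)+Q(s)e^{-s}$ of multiplicity $\deg P+\deg Q+1$, then all other roots have negative real part.

### 2.1 The upper bound

The formulas of Mazanti et al. (2020) have the denominator $\tau^2\theta_0^2-\sin^2(\tau\theta_0)$, which is positive. Up to the factor $\tau^2/4$, it is the Gram determinant of $1$ and $e^{-i\tau y}$ in $L^2(-\theta_0,\theta_0)$. This suggests integrating along the segment that joins the two conjugate roots. The argument is then the classical uniqueness proof for a clamped self-adjoint boundary value problem.

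**Lemma 5.** *Let $r_0,\dots,r_N\ge0$ be integers with sum $k$, and let $Q(s)=\sum_jQ_j(s)e^{-\tau_js}$ with $\deg Q_j<2r_j$ (so $Q_j=0$ if $r_j=0$). If $Q$ vanishes to order at least $k$ at both $i$ and $-i$, then every $Q_j$ is zero.*

*Proof.* We may assume $k\ge1$. Put $U(y)=Q(iy)$ and

$$L=\prod_{j=0}^N\Big(i\frac{d}{dy}-\tau_j\Big)^{r_j}.$$

The operator $L$ has order $k$, and it is formally self-adjoint because the delays are real. The assumption on the degrees gives $L^2U=0$. Since $U,\dots,U^{(k-1)}$ vanish at $\pm1$, integrating by parts $k$ times produces no boundary terms, and

$$0=\int_{-1}^1(L^2U)\,\overline U\,dy=\int_{-1}^1|LU|^2\,dy .$$

So $U$ solves $LU=0$, an equation of order $k$, with zero Cauchy data at $y=1$. Hence $U=0$. The functions $s^le^{-\tau_js}$ are linearly independent, so every $Q_j$ is zero. ∎

**Proof of Theorem 2(a).** Take $r_j=\lfloor d_j/2\rfloor+1$. Then $d_j<2r_j$ and $\sum_j r_j=\mu+1$. Since $\Delta$ is real, it vanishes to the same order at $i$ and $-i$. By Lemma 5, this order is at most $\mu$. ∎

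### 2.2 Tools for the construction

We prove (b) by adding delays one at a time, each much longer than the previous ones. Near $i$, the new quasipolynomial will resemble a single-delay model, which we now define.

Let $k\ge0$ and $r\ge1$. Let $\Lambda$ send a pair of complex polynomials $(X,q)$, with $\deg X<k$ and $\deg q<r$, to the first $k+r$ Taylor coefficients at $0$ of $X(\zeta)+q(\zeta)e^{-\zeta}$. By (F1), the linear map $\Lambda$ is injective, hence bijective. So there is a unique function

$$F_{k,r}(\zeta)=\zeta^k+X^*(\zeta)+q^*(\zeta)e^{-\zeta},\qquad \deg X^*<k,\quad\deg q^*<r,$$

that vanishes to order at least $k+r$ at $0$. It is real by uniqueness. By (F1), the order is exactly $k+r$ and $\deg q^*=r-1$. Thus (F2) gives

$$F_{k,r}(\zeta)/\zeta^{k+r}\ \text{ has no zero in }\mathbb H\quad\text{if } r\le k. \tag{3}$$

Call a real quasipolynomial (2) *extremal* if the $P_j$ are nonzero, their degrees $d_j$ are even for $j\geq1$, and $i$ has multiplicity $\mu(d_0,\dots,d_N)$. We allow $N=0$ here. A second use of Lemma 5 shows that the multiple root of an extremal quasipolynomial can be unfolded freely, provided that the delays may move.

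**Lemma 6.** *Let $\Delta$ be extremal, with multiplicity $k$ at $i$. There is a family of real quasipolynomials $\Delta_c$, whose coefficients and delays are smooth functions of $c$ near $0$ in $\mathbb C^k\cong\mathbb R^{2k}$, such that $\Delta_0=\Delta$, the degrees and the leading coefficient of $P_0$ do not depend on $c$, and*

$$\Delta_c(i+u)=\sum_{l<k}c_lu^l+u^kg(c,u). \tag{4}$$

*Here $g$ is smooth, entire in $u$, and $\gamma:=g(0,0)\neq0$.*

*Proof.* The case $k=0$ is trivial. Otherwise, put $r_0=\lfloor d_0/2\rfloor$ and $r_j=d_j/2+1$ for $j\ge1$, so that $\sum_j r_j=k$. Take as parameters the $2r_0$ coefficients of $P_0$ of degree less than $2r_0$ and, for each $j\ge1$, the $2r_j-1$ coefficients of $P_j$ and the delay $\tau_j$. These are $2k$ real parameters. Map them to the first $k$ Taylor coefficients $c$ of the quasipolynomial at $i$.

The derivative of $\Delta$ along a direction in parameter space is the real quasipolynomial

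$$\dot P_0(s)+\sum_{j\ge1}\big(\dot P_j(s)-\dot\tau_j\,sP_j(s)\big)e^{-\tau_js},$$

whose $j$-th polynomial has degree less than $2r_j$. If its first $k$ Taylor coefficients at $i$ vanish, so do those at $-i$. Lemma 5 then gives $\dot P_0=0$ and $\dot P_j=\dot\tau_j\,sP_j$ for $j\geq1$. Comparing degrees, we get $\dot\tau_j=0$ and $\dot P_j=0$.

The map is therefore a local diffeomorphism, and its inverse defines $\Delta_c$. The function $g$ is smooth by Cauchy's formula, and $\gamma\ne0$ because the multiplicity is exactly $k$. ∎

We also need the fact that strict dominance survives perturbations that preserve the multiple roots.

**Lemma 7.** *Let $\Delta_\nu$ be retarded quasipolynomials with the same $N$ and the same leading term of $P_0$, whose coefficients and delays converge to those of $\Delta$. Let $W_\nu\to W$ be monic polynomials of a fixed degree such that $\Delta_\nu/W_\nu$ and $\Delta/W$ are entire. If $\Delta/W$ has no zero in $\mathbb H$, then neither has $\Delta_\nu/W_\nu$ for large $\nu$.*

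*Proof.* On $\mathbb H$ we have $|e^{-\tau s}|\le1$, so the leading term of $P_0$ dominates for large $|s|$. The roots of $\Delta_\nu$ in $\mathbb H$ thus lie in a fixed disc. The quotients converge uniformly on a larger circle enclosing the roots of $W$, hence on the disc by the maximum principle. The claim follows. ∎

### 2.3 Adding one delay

The next lemma is the main step. Zooming in at scale $1/T$ is a standard device for equations with a long delay $T$ (Lichtner et al., 2011). In addition, we use the phase $e^{iT}$ as a free parameter, which replaces one coefficient.

**Lemma 8.** *Let $\Delta$ be extremal, with degrees $d_0,\dots,d_N$ and multiplicity $k$ at $i$, and let $r\ge1$. Then there is an extremal $\widetilde\Delta$ with degrees $d_0,\dots,d_N,2r-2$, and hence with multiplicity $k+r$ at $i$.*

*Suppose moreover that $\Delta$ is retarded, $2r-2<d_0$, $r\le k$, and $\pm i$ is strictly dominant for $\Delta$. Then $\widetilde\Delta$ can be chosen so that $\pm i$ is strictly dominant for it.*

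*Proof.* **Step 1: raising the multiplicity.** Let $\varepsilon$ and $\varphi$ be real, and let $X(\zeta)=\sum_{l<k}x_l\zeta^l$ and $q(\zeta)=\sum_{l<r}q_l\zeta^l$ be complex polynomials. Put $c_l=\varepsilon^{k-l}x_l$. By Hermite interpolation at $\pm i$, there is a unique real polynomial $R$ of degree less than $2r$ such that

$$e^{-i\varphi}R(i+u)=\sum_{l<r}\varepsilon^{r-1-l}q_lu^l+u^rh(u) \tag{5}$$

for some polynomial $h$. The coefficients of $R$ and $h$ are smooth in $(\varepsilon,\varphi,q)$ and $2\pi$-periodic in $\varphi$. With $g$ from Lemma 6, define

$$\Phi(\zeta)=X(\zeta)+\zeta^kg(c,\varepsilon\zeta)+\big(q(\zeta)+\varepsilon\zeta^rh(\varepsilon\zeta)\big)e^{-\zeta}. \tag{6}$$

We require that $\Phi$ vanish to order $k+r$ at $0$. This is a smooth system of $2(k+r)$ real equations in the $2(k+r)$ real unknowns $(X,q)$.

At $\varepsilon=0$ we have $\Phi=X+\gamma\zeta^k+qe^{-\zeta}$ for every $\varphi$. The system is then affine, with invertible linear part $\Lambda$ and solution $(\gamma X^*,\gamma q^*)$. The implicit function theorem and the compactness of $\mathbb R/2\pi\mathbb Z$ give a solution $(X,q)$ for all small $|\varepsilon|$ and all $\varphi$. It is continuous in $(\varepsilon,\varphi)$ and tends to $(\gamma X^*,\gamma q^*)$ as $\varepsilon\to0$, uniformly in $\varphi$.

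For large $T$, take this solution with $\varepsilon=1/T$ and $\varphi=T$, and set

$$\widetilde\Delta(s)=\Delta_c(s)+\varepsilon^{k-r+1}R(s)e^{-Ts}.$$

This quasipolynomial is real. By (4), (5) and (6),

$$\widetilde\Delta(i+\varepsilon\zeta)=\varepsilon^k\Phi(\zeta), \tag{7}$$

so $i$ has multiplicity at least $k+r$.

**Step 2: lowering the degree of $R$.** Let $\kappa\ne0$ be the coefficient of $\zeta^{r-1}$ in $\gamma q^*$. As $T\to\infty$, the sum in (5) tends to $\kappa u^{r-1}$. Hence, coefficient by coefficient,

$$R(s)=(s^2+1)^{r-1}\big(\alpha(T)s+\beta(T)\big)+o(1),$$

where the real numbers $\alpha(T),\beta(T)$ are defined by

$$\beta(T)+i\alpha(T)=(2i)^{1-r}\kappa\, e^{iT}.$$

The coefficient of $s^{2r-1}$ in $R$ is continuous in $T$ and equals $\alpha(T)+o(1)$, where $\alpha$ is a sinusoid of nonzero amplitude. It therefore vanishes along a sequence $T\to\infty$, to which we now restrict ourselves.

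Along this sequence $\alpha(T)\to0$, so $|\beta(T)|\to2^{1-r}|\kappa|$. Thus $\deg R=2r-2$ for large $T$. By Theorem 2(a), the multiplicity of $i$ is exactly $k+r$, and $\widetilde\Delta$ is extremal.

**Step 3: dominance.** Make the additional assumptions. Since $r\le k$, the coefficients of $\varepsilon^{k-r+1}R$ tend to $0$. Also $c\to0$, and $|e^{-Ts}|\le1$ on $\mathbb H$. Hence $\widetilde\Delta\to\Delta$ uniformly on compact subsets of $\mathbb H$. The roots of $\widetilde\Delta$ in $\mathbb H$ stay bounded, because $d_0$ exceeds all the other degrees.

Suppose that, along a subsequence, $\widetilde\Delta$ has a root $s_T\in\mathbb H\setminus\{\pm i\}$. By conjugation we may assume $\operatorname{Im}s_T\ge0$. Every limit point of $s_T$ is a root of $\Delta$ in $\mathbb H$, so $s_T\to i$. Put $\zeta_T=T(s_T-i)$. Then $\zeta_T\in\mathbb H\setminus\{0\}$ and $\varepsilon\zeta_T\to0$, and $\Phi(\zeta_T)=0$ by (7). After a further extraction, there are two cases.

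*Case 1: $\zeta_T$ converges.* By (6), $\Phi\to\gamma F_{k,r}$ locally uniformly in $\mathbb C$. By the maximum principle, the entire functions $\Phi/\zeta^{k+r}$ converge locally uniformly to $\gamma F_{k,r}/\zeta^{k+r}$. The limit of $\zeta_T$ is then a zero of this function in $\mathbb H$, which contradicts (3).

*Case 2: $|\zeta_T|\to\infty$.* Evaluate (6) at $\zeta_T$ and divide by $\zeta_T^k$. Since $\deg X<k$, $\deg q<r\le k$ and $|e^{-\zeta_T}|\le1$, every term tends to $0$ except $g(c,\varepsilon\zeta_T)$, which tends to $\gamma\ne0$. This contradicts $\Phi(\zeta_T)=0$.

So $\pm i$ is strictly dominant for all large $T$ in the sequence. ∎

### 2.4 Proof of assertions (b) and (c)

**Proof of Theorem 2(b).** Start from the polynomial $(s^2+1)^{\lfloor d_0/2\rfloor}$, multiplied by $s+1$ if $d_0$ is odd. It is extremal with no delay, and it has no root in $\mathbb H\setminus\{\pm i\}$. Apply Lemma 8 successively with $r=r_j:=\lfloor d_j/2\rfloor+1$, for $j=1,\dots,N$. We obtain an extremal quasipolynomial with multiplicity $\mu$ and degrees $d_0,2\lfloor d_1/2\rfloor,\dots,2\lfloor d_N/2\rfloor$.

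In the retarded case we have $2r_j-2<d_0$ and $r_j\le\lceil d_0/2\rceil$. After the first step, the multiplicity is at least $\lfloor d_0/2\rfloor+1$, so the condition $r\le k$ holds at all later steps. It also holds at the first step, unless $d_0$ is odd and $d_1=d_0-1$. Outside this exception, Lemma 8 gives strict dominance.

In the exceptional case, write $d=d_0$ and replace the first step as follows. For $0\le\theta<1$, let $W_\theta(s)=(s^2+\theta^2)^d$. Consider

$$G(s)=s^d+A(s)+B(s)e^{-s},$$

with $A,B$ real of degree less than $d$. The quotient $G/W_\theta$ is entire if and only if

$$\frac1{2\pi i}\oint_{|s|=1}\frac{s^lG(s)}{W_\theta(s)}\,ds=0,\qquad 0\le l<2d .$$

This is a square real linear system for $(A,B)$ that depends continuously on $\theta$. At $\theta=0$ it is invertible, with solution $G=F_{d,d}$. For small $\theta>0$ it thus has a solution close to $F_{d,d}$, and in particular $\deg B=d-1$. By (3) and Lemma 7, the roots $\pm i\theta$ of this solution are strictly dominant, with multiplicity $d=\mu(d,d-1)$. So $s\mapsto G(\theta s)$ is extremal with $\pm i$ strictly dominant, and the induction continues from it.

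It remains to restore the odd degrees. Let $\Delta_c$ be the family given by Lemma 6 for the final extremal quasipolynomial. Add to it the terms $\delta s^{d_j}e^{-\tau_j(c)s}$ for all $j\ge1$ with $d_j$ odd, where $\delta$ is real. The first $\mu$ Taylor coefficients at $i$ become $c+\delta v(c)$ with $v$ smooth. By the implicit function theorem, they vanish for some $c(\delta)$ that tends to $0$ with $\delta$. For small $\delta\ne0$ the degrees are exactly $d_0,\dots,d_N$, and the multiplicity is $\mu$ by (a). In the retarded case, Lemma 7 with $W_\nu=W=(s^2+1)^\mu$ shows that the pair remains strictly dominant. ∎

**Proof of Theorem 2(c).** Write $M=M(n,N)$.

Let $n=2r$. Then $M=r(N+1)$, and (1) has $2M$ coefficients. Consider the real-linear map sending them to the first $M$ Taylor coefficients at $i$ of $\sum_{j,l}a_{j,l}s^le^{-\tau_js}$. It is injective by Lemma 5 with all $r_j=r$, hence it is a bijection onto $\mathbb C^M$. So exactly one choice of the $a_{j,l}$ cancels the first $M$ Taylor coefficients of $s^n$. The multiplicity is then exactly $M$, by (a).

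Let $n$ be odd and $N\ge2$. Then $2M=n(N+1)+N-1$, while the characteristic function has degree at most $n(N+1)$. Applying (F1) to the strip $|\operatorname{Im}s|\le1$ shows that the assignment is impossible when $\tau_N<(N-1)\pi$.

Finally, let $n$ be odd and $N=1$, so that $M=n$. By (b), there are a delay $\tau$ and real polynomials $p,q$ of degree $n-1$ such that $Y=p+qe^{-\tau s}$ vanishes to order $\mu(n-1,n-1)=n$ at $\pm i$. Suppose that a characteristic function $\Delta=P_0+P_1e^{-\tau s}$ of (1) also did. Then $q\Delta-P_1Y=qP_0-pP_1$ would be a polynomial of degree exactly $2n-1$ with $2n$ roots, which is impossible. ∎

**Remark 9.** For $N=1$, the parity alternative in (c) is closely related to a known one. The orthogonal polynomials for the weight $e^{i\omega x}$ on $[-1,1]$ exist for all real $\omega$ in even degree, but not in odd degree (Celsus et al., 2022). We do not claim the parity phenomenon as new for a single delay.

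Assertion (d) is Proposition 12 below.

## 3. Illustrative examples

### 3.1 Delayed resonators in closed form

A delayed resonator is a second-order vibration absorber whose feedback places characteristic roots at $\pm i\omega$, where $\omega>0$ is the frequency to be suppressed (Olgac and Holm-Hansen, 1994). A higher multiplicity flattens the frequency response near $\omega$. By Theorem 2, position and velocity feedback with $N$ delays can reach multiplicity $N+1$ and no more. If delayed accelerations are also fed back, the degrees are at most $(2,\dots,2)$ and the maximum becomes $2N+1$.

Following Mazanti et al. (2020), we take delays that are multiples of the half-period. The equation of Theorem 2(c) is then explicit.

**Proposition 10.** *Let $\tau_j=p_j\pi/\omega$ with integers $0=p_0<p_1<\dots<p_N$, and let $\ell_0,\dots,\ell_N$ be the Lagrange basis polynomials for the nodes $\tau_0,\dots,\tau_N$. The unique equation (1) of order two for which $\pm i\omega$ have multiplicity $N+1$ has characteristic function*

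$$\Delta(s)=s^2+\omega^2+\sum_{j=0}^N(-1)^{p_j}\big(2\ell_j'(0)\,s+\ell_j''(0)\big)e^{-\tau_js}. \tag{8}$$

*Proof.* For $s=i\omega+u$ we have $(-1)^{p_j}e^{-\tau_js}=e^{-\tau_ju}$. Interpolation is exact for polynomials of degree at most $N$, so

$$\sum_j\ell_j'(0)e^{-\tau_ju}=-u+O(u^{N+1}),\qquad \sum_j\ell_j''(0)e^{-\tau_ju}=u^2+O(u^{N+1}).$$

Therefore

$$\Delta(i\omega+u)=2i\omega u+u^2-2(i\omega+u)u+u^2+O(u^{N+1})=O(u^{N+1}).$$

Theorem 2(a) and (c) give the exact multiplicity and uniqueness. ∎

For $N=1$, formula (8) is the resonator of Mazanti et al. (2020).

### 3.2 A strictly dominant triple pair

Take the two delays $\tau$ and $2\tau$, where $\tau=p\pi/\omega$, and write $x=(-1)^pe^{-\tau s}$. Then (8) reads

$$\Delta(s)=s^2+\omega^2-\frac{s}{\tau}(3-4x+x^2)+\frac{(1-x)^2}{\tau^2}. \tag{9}$$

**Proposition 11.** *For every integer $p\ge1$, the triple roots $\pm i\omega$ of (9) are strictly dominant.*

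*Proof.* Rescale so that $\tau=1$, and consider the entire function $\Psi(s)=\Delta(s)/(s^2+\omega^2)^3$. For $y\ge0$, put $\varphi=y-\omega$ and $v=1-\cos\varphi$. At $s=iy$ we have $x=e^{-i\varphi}$, and

$$\operatorname{Re}\Delta(iy)=\omega^2-y^2+2y(1+v)\sin\varphi-2v(1-v),$$

$$\operatorname{Im}\Delta(iy)=2v(\sin\varphi-yv).$$

The second formula gives $\operatorname{Im}\Psi(i\omega)=-(2\omega)^{-3}\ne0$. For $y\ne\omega$, the value $\Psi(iy)$ is real in only two cases.

- If $v=0$, then $\Psi(iy)=(\omega^2-y^2)^{-2}>0$.
- If $v\ne0$ and $\sin\varphi=yv$, then $y=\cot(\varphi/2)$ and $y^2v=2-v$. Substitution gives
$$\Psi(iy)=\frac{\omega^2+4-y^2}{(\omega^2-y^2)^3}.$$

The last value is nonpositive only if $\omega^2<y^2\le\omega^2+4$, which forces $0<\varphi<\pi$. On that interval, the equation $\cot(\varphi/2)=\omega+\varphi$ has exactly one solution. At this solution $\varphi=2\arctan(1/y)<2/y$, so $y^2-\omega^2=\varphi(y+\omega)<4$ and $\Psi(iy)<0$.

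Hence $\Psi$ has no zero on the imaginary axis, $\Psi(0)>0$, and $\Psi(iy)$ is negative real for exactly one $y\ge0$.

Let $A$ be the variation of $\arg\Psi(iy)$ over $0\le y<\infty$. Since $s^4\Psi(s)\to1$ at infinity in $\mathbb H$, the number $A$ is a multiple of $2\pi$. The curve meets the negative real axis only once, so $A\ge-2\pi$. The argument principle on a large half-disc shows that the number $Z$ of zeros of $\Psi$ in the right half-plane satisfies

$$2\pi Z=-4\pi-2A\le0.$$

Thus $Z=0$. ∎

### 3.3 A triple pair that is not dominant

**Proposition 12.** *In (8), let $\omega=1$, $N=2$, $\tau_1=p\pi$ and $\tau_2=(p+1)\pi$. As $p\to\infty$ through multiples of $6$, the number of roots of $\Delta$ with positive real part tends to infinity.*

*Proof.* The first derivatives of the Lagrange polynomials are

$$\ell_0'(0)=-\frac1{\tau_1}-\frac1{\tau_2},\qquad \ell_1'(0)=\frac{\tau_2}{\pi\tau_1},\qquad \ell_2'(0)=-\frac{\tau_1}{\pi\tau_2},$$

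and they tend to $0$, $1/\pi$ and $-1/\pi$. The second derivatives are $2/(\tau_1\tau_2)$, $-2/(\pi\tau_1)$ and $2/(\pi\tau_2)$, and they tend to $0$. Since $(-1)^p=e^{-4\pi ip/3}=1$, we get, locally uniformly in $\zeta$,

$$\Delta\Big(\frac{4i}3+\frac{\zeta}{p\pi}\Big)\longrightarrow-\frac79+\frac{8i}{3\pi}\big(1+e^{-4\pi i/3}\big)e^{-\zeta}.$$

As $|1+e^{-4\pi i/3}|=1$, the limit has infinitely many zeros on the line $\operatorname{Re}\zeta=\ln\frac{24}{7\pi}$. This line lies in the open right half-plane because $7\pi<24$. Hurwitz's theorem gives the claim. ∎

Since $\pm i$ have multiplicity $3=M(2,2)$, this proves Theorem 2(d).

## 4. Concluding remarks

For non-real roots of real quasipolynomials, the sharp counterpart of the Pólya–Szegő bound $N+\sum_jd_j$ is $N+\sum_j\lfloor d_j/2\rfloor$. In the retarded case, asking for strict dominance does not lower this maximum.

The two conclusions of Mazanti et al. (2020) extend differently. Assignment for arbitrary delays holds in every even order and with any number of delays. Dominance for arbitrary delays already fails in order two with two delays, but it can be obtained in every order by choosing the delays.

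The delays in Theorem 2(b) depend on $\operatorname{Im}s_0$, and the proof gives no explicit estimate of their size. We have not described all delays that yield dominance. The examples of Section 3 concern the resonator alone, and the stability of its coupling with a primary structure requires a separate analysis.
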